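# When Complexity Is a Vice: Return Prediction under the Present-Value Identity

Claude

*Autonomous unpublished manuscript*

The theory behind the virtue of complexity says that, if many variables truly predict returns, market timing with a high-dimensional ridge regression earns a positive expected return. This theory assumes that prices do not move when expected returns do. I show that, with persistent predictors, allowing for this price response reverses the conclusion. With $P$ true predictors and $T$ training observations, every ridge regression, on any subset of the predictors and with any quadratic penalty, has a strictly negative expected return once $P\ge c(T+5)$. The constant $c$ is explicit and equals about 2.4 in a monthly calibration. Ridgeless regression is profitable when $T\le P\le c(T-2)$, so the threshold is exact to within seven observations. Losses also arise with nonlinear features and general expected return functions. Yet the predictability can be learned. A regression on the backward innovations of the predictors has a positive expected return that increases with complexity. Its accuracy depends on the number of observations rather than their calendar span, and in short windows it is within a factor of about two of the best that any algorithm can achieve.

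## I. Introduction

Kelly, Malamud, and Zhou (2024) (KMZ) prove that a market-timing strategy based on ridge regression has a positive expected return even when the predictors vastly outnumber the training observations. Empirically, they find that thousands of Random Fourier Features (RFF) time the stock market with training windows of only 12 months.

Nagel (2025) challenges this interpretation with two arguments. First, when predictors are persistent, the regression places positive weights on recent returns regardless of what the data say. It is a momentum strategy, and it loses money when he adds artificial reversals to returns. Second, short samples contain too little information to learn a complex function. He argues that persistence makes this problem worse and that more frequent sampling does not help.

The first argument invites a natural reply. If returns really depend on persistent predictors, then expected returns are persistent and recent returns are informative about them. Momentum might be the channel through which the regression exploits true predictability, and artificial reversals would be beside the point. The question is therefore what a complex regression earns when the predictability it assumes is real and the predictors are persistent.

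I show that it loses money. A rise in expected returns that is not offset by good news about cash flows lowers the price. This effect is absent from the models of KMZ and Nagel, in which return shocks are unrelated to the predictors. With serially independent predictors, the omission has no effect on the expected timing return. With persistent predictors, it changes the sign. Reversals need not be added to the data, because the predictability itself produces them.

The regression also learns something about the true coefficients, and one might expect suitable shrinkage or variable selection to let this effect prevail. Theorem 1 rules this out. Once $P\ge c(T+5)$, the expected return is negative for every quadratic penalty and every subset of predictors. The result holds in finite samples, and the threshold cannot be lowered to $c(T-2)$. In a standard calibration, 41 true predictors make every ridge regression unprofitable with one year of monthly data, and 2,900 do so with a century of data. Theorem 2 obtains the negative sign for arbitrary nonlinear features and expected return functions, under a more demanding condition on complexity.

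The price response also overturns the second argument. Theorem 3 shows that regressing $r_{t+1}$ on $z_t-\phi z_{t+1}$ instead of the predictors $z_t$, where $\phi$ is their persistence, removes the mechanical momentum exactly and restores the virtue of complexity. The speed of learning is then governed by the share of return variance due to discount-rate news rather than by the predictive $R^2$. This share does not shrink when data are sampled more finely. With 1,000 predictors and one year of daily returns, the regression attains at least 15% of the infeasible $R^2$ in the calibration. In Nagel's model, with the same amount of true predictability, no algorithm attains more than 0.012%.

This paper connects to several lines of work. It is well known that time-varying discount rates can induce negative return autocorrelation [Fama and French (1988), Campbell (1991), Pástor and Stambaugh (2009)]. Stambaugh (1999) derives the related bias in predictive regressions. Mikusheva and Sølvsten (2024), the closest econometric work, show that feedback from errors to regressors makes OLS inconsistent when the number of regressors is a fraction of $T$. They correct the bias with instruments of the form $x_t-\gamma x_{t+1}$. My corrected regression uses the same kind of transformation, which is also related to the forward deviations of Arellano and Bover (1995). Cochrane (2008) and van Binsbergen and Koijen (2010) use present-value restrictions to sharpen inference with a few predictors. These papers do not determine the sign of high-dimensional timing returns or the limits to learning them.

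Within the debate on complexity, Kelly and Malamud (2025) defend the KMZ findings, while Buncic (2025), Fallahgoul (2025), and Dörsek (2026) raise other objections. Coqueret and Laguerre (2025) study the effect of changing coefficients. Here the coefficients are constant. Atanasov, Zavatone-Veth, and Pehlevan (2024) and Chen, Kelly, and Malamud (2025) allow serially dependent predictors but assume that errors are independent of them. Guo, Huang, Li, and Yu (2026) describe the theory for persistent predictors and short windows as open.

## II. Ridge Regression Loses Money When Prices Respond to Expected Returns

### II.A. Preliminaries: Returns under the Present-Value Identity

I start from the model in Section IV of Nagel (2025) and add persistence. The $P$ predictors follow the stationary process

$$z_{t+1}=\phi z_t+s\,u_{t+1},\qquad u_{t+1}\sim \mathrm N(0,I),\qquad s^2=1-\phi^2,\quad 0<\phi<1, \tag{1}$$

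where $u_{t+1}$ is independent of the past. The expected return is $\mu_t=b'z_t$. The coefficient vector is random, with $\mathbb E[b]=0$ and $\mathbb E[bb']=I/P$, so that $\mathbb E[\mu_t^2]=1$. Investors know $b$, and the econometrician does not.

The loglinear present-value identity of Campbell and Shiller (1988) and Campbell (1991), which I take as exact, splits the unexpected return into cash-flow news and discount-rate news:

$$r_{t+1}-\mu_t=n^{CF}_{t+1}-n^{DR}_{t+1},\qquad n^{DR}_{t+1}=(\mathbb E_{t+1}-\mathbb E_t)\sum_{j\ge1}\rho^j\mu_{t+j}=\frac{\rho s}{1-\rho\phi}\,b'u_{t+1}. \tag{2}$$

The constant $\rho<1$ is about 0.997 in monthly data. Write $n^{CF}_{t+1}=\theta\, n^{DR}_{t+1}+e_{t+1}$ with $\theta\le1$. I assume that $e$ is a martingale difference sequence with finite fourth moments and that the process $(z,e)$ is independent of $b$. It may be heteroskedastic, and it may depend on the predictor shocks. Substitution gives

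$$r_{t+1}=\frac{b'(z_t-\delta z_{t+1})}{1-\delta\phi}+e_{t+1},\qquad \delta=\frac{(1-\theta)\rho}{1-\theta\rho\phi}\in[0,1/\phi). \tag{3}$$

For every $\delta$, the predictive regression of $r_{t+1}$ on $z_t$ is correctly specified.

If the two kinds of news are uncorrelated, then $\theta=0$ and $\delta=\rho$. The models of KMZ and Nagel have $\delta=0$. This requires $\theta=1$: every change in discount rates must be exactly offset by news about cash flows. Estimates such as those of Campbell and Vuolteenaho (2004), in which discount-rate news is the larger component and the two components are nearly uncorrelated, put $\theta$ close to zero.

The autocovariances of returns are

$$\operatorname{cov}(r_{t+1},r_{t+1-k})=-\chi\phi^{k-1},\qquad \chi=\frac{\delta-\phi}{1-\delta\phi},\qquad k\ge1. \tag{4}$$

I focus on the case $\delta>\phi$. With $\phi=0.98$ and $\rho=0.997$, this covers every $\theta\le0.43$.

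### II.B. A Sharp Threshold for All Ridge Regressions

Let $Z$ be the $T\times P$ matrix with rows $z_{t-1}',\dots,z_{t-T}'$, and let $\boldsymbol r=(r_t,\dots,r_{t-T+1})'$. For a fixed positive semidefinite matrix $\Sigma\neq0$, the ridge forecast is

$$\hat r_t=w'\boldsymbol r,\qquad w=(I+Z\Sigma Z')^{-1}Z\Sigma z_t. \tag{5}$$

If $\Sigma$ is invertible, this is the forecast from minimizing $\|\boldsymbol r-Z\beta\|^2+\beta'\Sigma^{-1}\beta$. A singular $\Sigma$ gives a regression on a subset of the predictors, or on any set of linear combinations of them. Define the hat matrix, the effective degrees of freedom, and the expected timing return as

$$H=Z\Sigma Z'(I+Z\Sigma Z')^{-1},\qquad \mathrm{df}=\mathbb E[\operatorname{tr}H],\qquad \mathcal E=\mathbb E[\hat r_t\,r_{t+1}].$$

As in KMZ, the values for OLS and ridgeless regression are the limits along $\Sigma/\lambda$ as $\lambda\downarrow0$. If a constant equity premium is added to returns, $\mathcal E$ is the covariance between the position and the next return.

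**Theorem 1.** *Suppose that $\delta>\phi$, and let*

$$c=\frac{1-\phi^2}{\phi(\delta-\phi)}. \tag{6}$$

*(i) For every $T\ge1$, every $P\ge c(T+5)$, and every $\Sigma$, including the OLS and ridgeless limits,*

$$\mathcal E<-\chi\phi\left(1-\frac{c(T+5)}{P}\right)\frac{\mathrm{df}}{T+4}\le0. \tag{7}$$

*(ii) Ridgeless regression with $\operatorname{rank}\Sigma\ge T$ earns*

$$\mathcal E=-\chi\phi\left(1-\frac{c(T-2\delta\phi)}{P}\right), \tag{8}$$

*which is positive whenever $P\le c(T-2)$.*

*(iii) If instead $\delta=0$, then $\mathcal E>0$ for all $T$, $P$, and $\Sigma$.*

For $\delta\le1$ we have $c\ge1+1/\phi>2$, so the range $T\le P\le c(T-2)$ is nonempty for all $T\ge4$. Parts (i) and (ii) then locate the training length at which some ridge regression first becomes profitable to within seven observations. Part (iii) shows that the price response, and not persistence alone, causes the loss.

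The threshold is insensitive to the degree of persistence. With $\delta=0.997$, the constant $c$ lies between 2 and 3.1 for all $\phi$ between 0.5 and 0.99. My calibration uses $\phi=0.98$, which gives $c=2.38$ and $\chi=0.741$.

For $T=12$ and $P=12{,}000$, equation (8) gives $\mathcal E=-0.72$. An investor who holds the position $\mu_t$ earns $+1$, and Nagel's model with independent predictors gives $T/P=0.001$. The loss is modest in Sharpe ratio terms, because the ridgeless position is very noisy, but it is far larger than anything the regression gains from learning.

### II.C. Why Shrinkage Does Not Help

The proof in Appendix A.1 gives an exact decomposition,

$$\mathcal E=-\chi\phi\,m+\frac{\Lambda}{P(1-\delta\phi)},\qquad \phi\,m=\sum_{k=1}^T\phi^{k-1}\,\mathbb E[w_k]. \tag{9}$$

By (4), the first term is the expected return of a fixed momentum rule with weights $\mathbb E[w_k]$. This is Nagel's mechanical component. The second term contains everything that the regression learns about $b$. Part (i) follows from two inequalities that hold for every $\Sigma$:

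$$\Lambda\le s^2(\mathrm{df}+\phi^2m),\qquad \mathrm{df}\le(T+4)\,m. \tag{10}$$

Learning requires degrees of freedom, and degrees of freedom bring exposure to momentum. Each degree of freedom earns at most an amount of order $1/P$ and costs at least an amount of order $1/T$. Shrinkage and variable selection scale down both effects, and neither can change the sign.

## III. Nonlinear Features and General Expected Return Functions

Theorem 1 uses Gaussian predictors with common persistence and a true model with many small coefficients. These assumptions deliver the sharp threshold. The negative sign does not depend on them.

### III.A. Kernel Ridge Regression with a Reversible State

Let $x_t$ be a stationary, time-reversible Markov chain whose transition operator $Q$ is positive semidefinite on $L^2$. Any discretely sampled stationary reversible diffusion qualifies, including one with state-dependent volatility. Let $\mu_t=f(x_t)$, where $f\ne0$ has a finite fourth moment and the spectral measure of $f$ under $Q$ is supported on $[0,\phi]$ for some $\phi<\rho$. Thus $\phi$ now bounds the persistence of the components of expected returns.

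With $g=(I-\rho Q)^{-1}f$, the present-value identity becomes

$$r_{t+1}=g(x_t)-\rho\,g(x_{t+1})+e_{t+1}. \tag{11}$$

I assume that cash-flow news $e$ is a martingale difference sequence with finite fourth moments and with mean zero given the whole path of $x$. Let $\chi=(\rho-\phi)/(1-\rho\phi)$.

The econometrician uses any features $z(x)$, finite or infinite in number, with kernel $k(x,x')=\langle z(x),z(x')\rangle$. Write $k_j=\mathbb E[k(x_0,x_j)]$ and normalize $k_0=1$. I assume that $k_1>k_2$, which says that the features are persistent and mean-reverting. Their effective number is

$$P_{\rm eff}=\Big(\max_{0\le j\le T}\operatorname{var}k(x_0,x_j)\Big)^{-1}.$$

Let $\boldsymbol K$ be the kernel matrix of $x_{t-1},\dots,x_{t-T}$, and let $\boldsymbol k$ have elements $k(x_t,x_{t-j})$. The forecast is $\hat r_t=\boldsymbol k'(\boldsymbol K+\lambda I)^{-1}\boldsymbol r$. Put $\Delta=1+\lambda-k_1$. To ensure that expected returns exist in the ridgeless case, the position is set to zero when the smallest eigenvalue of $\boldsymbol K+\lambda I$ is below $\Delta/4$. This never happens if $\lambda\ge(1-k_1)/3$.

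**Theorem 2.** *For every $T\ge2$ and $\lambda\ge0$,*

$$\mathcal E\le-\frac1\Delta\left[\chi\,(k_1-k_2)\,\mathbb E[\mu_t^2]-\frac{12\,T}{\sqrt{P_{\rm eff}}}\,\|\mu_t\|_4\,\|r_t\|_4\right], \tag{12}$$

*where $\|\cdot\|_4$ is the $L^4$ norm.*

The bracket does not involve $\lambda$. When $P_{\rm eff}/T^2$ is large enough, the strategy therefore loses money at every level of shrinkage. The function $f$ may be complex or simple, and it may lie in the span of the features.

As an example, take $K$ independent standardized Gaussian AR(1) predictors with persistence parameters in a compact subset of $(0,\rho)$. The RFF regression converges to a kernel regression with $k(x,x')=\exp(-\gamma^2\|x-x'\|^2/2)$ (Rahimi and Recht 2007). If $\gamma^2=\gamma_0^2/K$, then $P_{\rm eff}\ge K/(2\gamma_0^4)$, while $k_1-k_2$ stays bounded away from zero as $K$ grows.

### III.B. Random Fourier Features with a Fixed Bandwidth

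The constant in (12) is too crude to be informative for KMZ's choices $K=15$ and $\gamma=2$. Under heavy shrinkage, however, an exact calculation is possible. Let the $K$ predictors $x_t$ and the returns follow (1) and (3), so that the true model is linear and small. As $\lambda\to\infty$, the Gaussian kernel forecast becomes proportional to $\sum_{j=1}^T k(x_t,x_{t-j})\,r_{t-j+1}$. Appendix A.3 shows that this position earns

$$\mathcal E=\frac12\sum_{j=1}^T\tau_j^{-K/2-1}\left[(\tau_j-1)-(\tau_j+1)\chi\phi^{j-1}\right],\qquad \tau_j=1+2\gamma^2(1-\phi^j). \tag{13}$$

With $K=15$, $\gamma=2$, $\phi=0.98$, and $\delta=0.997$, this is negative for every training window of up to four million months. Here the complexity of the estimator alone turns true predictability into losses.

## IV. Short Samples Do Not Preclude Learning of Complex Functions

The price response that hurts the predictive regression is itself highly informative about $b$. To see this, return to the model of Section II, now with any $\delta$ and with $0\le\phi<1$. Define the backward innovations

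$$y_t=\frac{z_t-\phi z_{t+1}}{s}.$$

Because a Gaussian AR(1) process is reversible, $y_{t-1},y_{t-2},\dots$ are IID $\mathrm N(0,I)$ and independent of $z_t$. Equation (3) becomes

$$r_{t+1}=\kappa\,b'y_t-\chi\,b'z_{t+1}+e_{t+1},\qquad \kappa=\frac{s}{1-\delta\phi}. \tag{14}$$

Let $Y$ have rows $y_{t-1}',\dots,y_{t-T}'$, all of which are known at time $t$. I estimate the coefficients by regressing $\boldsymbol r$ on $Y$, and I apply them to the current predictors:

$$\tilde r_t=z_t'\Sigma Y'(I+Y\Sigma Y')^{-1}\boldsymbol r. \tag{15}$$

Let $\widetilde{\mathrm{df}}$ be the effective degrees of freedom of this regression.

To measure how much is learned, let $e_{t+1}=d'u_{t+1}+\varepsilon_{t+1}$, so that the predictors also carry cash-flow news. Take $b\sim\mathrm N(0,I/P)$, $d\sim \mathrm N(0,\sigma_d^2I/P)$, and IID $\varepsilon_t\sim\mathrm N(0,\sigma^2)$, independent of each other and of $z$. Define the variance shares

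$$D=\frac{\kappa^2}{\operatorname{var}(r_t)},\qquad C=\frac{\sigma_d^2}{\operatorname{var}(r_t)},$$

which satisfy $D+C\le1$. When $\theta=0$, the share of return variance due to discount-rate news is $\rho^2D$. For any forecast $\hat r_t$, let

$$\mathcal R(\hat r)=\frac{(\mathbb E[\hat r_t\mu_t])^2}{\mathbb E[\hat r_t^2]}.$$

This is the out-of-sample $R^2$ of the optimally scaled forecast, as a fraction of the $R^2$ attainable with knowledge of $b$.

**Theorem 3.** *(i) Under the assumptions of Section II.A, for all $T$, $P$, $\delta$, and $\Sigma$, the weights that (15) places on past returns have mean zero, and*

$$\mathbb E[\tilde r_t\,r_{t+1}]=\kappa\,\frac{\widetilde{\mathrm{df}}}{P}>0. \tag{16}$$

*This is increasing in $\Sigma$ in the positive semidefinite order.*

*(ii) In the Gaussian model above, the heavy-shrinkage version $\tilde r_t=z_t'Y'\boldsymbol r$ attains*

$$\mathcal R(\tilde r)\ge\frac{DT}{(D+C)T+P+3}. \tag{17}$$

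*(iii) Let $\mathcal R^*$ be the supremum of $\mathcal R$ over all functions of $\boldsymbol r$ and the history of the predictors. Let the sampling interval shrink, in the sense that $\phi\to1$ with $T$, $P$, $D>0$, $C$, and $(1-\delta)/(1-\phi)\ge0$ fixed and $D+C<1$. Then*

$$\lim\mathcal R^*\le\min\left\{\frac{DT}{P},\ \frac{D}{D+C}\right\}. \tag{18}$$

*The same bound holds without a limit when $\phi=\delta=C=0$.*

The bounds (17) and (18) differ by a factor of at most $2+3/P$. Three implications follow.

*Learning rather than momentum.* Since the weights have mean zero, adding any independent mean-zero process to returns leaves (16) unchanged. The corrected regression therefore passes Nagel's reversal test exactly. Adding predictors raises its expected return.

*Persistence.* Nagel's model has $\phi=\delta=C=0$, and $D$ is then the predictive $R^2$. With his values $T=50$, $P=1{,}000$, and $\sigma=5$, the two bounds give $\sqrt{\mathcal R^*}\approx0.044$, in line with his ratio of Sharpe ratios, $0.0084/0.1925$. Now let $\phi=0.98$ and $\delta=0.997$, keeping $\operatorname{var}(e_t)=25$. The predictive $R^2$ is then 1%, but $D\approx0.75$. Persistence helps, because a persistent change in expected returns has a large effect on the price.

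*Return measurement frequency.* The predictive $R^2$ is proportional to the sampling interval. In Nagel's model, $DT$ therefore depends only on the calendar span, as in Merton (1980). With a monthly $R^2$ of 1%, one year of data, and $P=1{,}000$, the bound (18) is 0.012% at any frequency. With $\theta=0$, in contrast, both news variances are proportional to the sampling interval, so $D$ does not shrink. For $D=0.75$ and $T=252$, the bound (17) exceeds 15% for every $C$. As $T$ grows within a fixed calendar window, however short, it tends to $D/(D+C)$, whatever the value of $P$.

These results take the law of the predictors as known, and the last one requires that the predictors be observed at the higher frequency. It is the sample of returns that can be short.

## V. Conclusion

Whether complexity is virtuous depends on how prices respond to expected returns. If they do not respond, every ridge regression profits. If predictors are persistent and prices respond as they do under uncorrelated cash-flow and discount-rate news, every ridge regression loses once true complexity exceeds a small multiple of the sample size. In such an economy, true predictability cannot explain the profits of a high-complexity predictive regression, since it implies losses. But the obstacle is the form of the regression. The price response reveals the expected return function, and a regression on backward innovations extracts this information at nearly the optimal rate.

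The analysis has limits. It does not cover penalties tuned on returns, or KMZ's exact empirical implementation with standardized features and correlated predictors. The threshold for nonlinear features in Theorem 2 is sufficient, and I do not claim that it is sharp. Finally, I assume that investors know the expected return function. If they must learn as well, as in Martin and Nagel (2022), prices will reveal less.

## Appendix

## A. Proofs

The columns of $Z$ are IID $\mathrm N(0,\Gamma)$, where $\Gamma_{jk}=\phi^{|j-k|}$. Let $G=Z\Sigma Z'$ and $N=(I+G)^{-1}=I-H$. Let $\iota_1,\dots,\iota_T$ be the unit vectors, let $a=\Gamma\iota_1$, and let $S$ have ones on the first subdiagonal and zeros elsewhere. Then

$$s^2\Gamma^{-1}=(1+\phi^2)I-2\phi J,\qquad J=\tfrac12\left(S+S'+\phi\,\iota_1\iota_1'+\phi\,\iota_T\iota_T'\right).$$

The matrix $J$ is tridiagonal with nonzero off-diagonal entries. Its eigenvalues $\xi_i$ are therefore distinct, and its orthonormal eigenvectors have nonzero first components $v_i$. By reflection symmetry, their last components are $\tilde v_i=\pm v_i$. The eigenvalues of $\Gamma$ are $\omega_i=s^2/q_i$, where $q_i=1+\phi^2-2\phi\xi_i$. Note that

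$$\sum_i\omega_i=T,\qquad \sum_iv_i^2=\sum_iv_i^2\omega_i=1.$$

Below, subscripts on $H$, $N$, and $A$ always refer to entries in this eigenbasis. Put $h_i=\mathbb E[H_{ii}]$ and $m=\mathbb E[\iota_1'Ha]$.

**Lemma 1.** *For every $i$,*

$$(T+\omega_i)v_i^2=\frac{2(1-\xi_i^2)}{q_i},\qquad \sum_{k\ne i}\frac{v_i^2+v_k^2}{\xi_i-\xi_k}=\frac{2(\xi_i-\phi)}{q_i}. \tag{A.1}$$

*Proof.* Let $U_n$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$, and let $p_n=U_n-\phi U_{n-1}$. Then $p_{n+1}=2xp_n-p_{n-1}$ for $n\ge1$. The determinant of $2xI-2J$ is $F=p_T-\phi p_{T-1}$, and its $(1,1)$ minor is $p_{T-1}$. Cramer's rule gives $2p_{T-1}(x)=\sum_kv_k^2F(x)/(x-\xi_k)$. Evaluating this identity and its derivative at $\xi_i$,

$$v_i^2=\frac{2p_{T-1}(\xi_i)}{F'(\xi_i)},\qquad \sum_{k\ne i}\frac{v_i^2+v_k^2}{\xi_i-\xi_k}=\frac{2p_{T-1}'(\xi_i)}{F'(\xi_i)}. \tag{A.2}$$

The standard identity $(1-x^2)U_n'=(n+2)xU_n-(n+1)U_{n+1}$ and the Chebyshev recursion give

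$$(1-x^2)p_n'=(n+1)(xp_n-p_{n+1})+(x-\phi)U_n,\qquad (1+\phi^2-2\phi x)U_n=p_n-\phi p_{n+1}.$$

At $x=\xi_i$, write $p=p_{T-1}\neq0$. Then $p_T=\phi p$ and $p_{T+1}=(2\phi\xi_i-1)p$. Hence $U_{T-1}=\omega_ip$ and $U_T=2\phi(1-\phi\xi_i)p/q_i$. Using $2\phi(\xi_i-\phi)/q_i=\omega_i-1$, I obtain

$$(1-\xi_i^2)p_{T-1}'=(\xi_i-\phi)(T+\omega_i)p,\qquad (1-\xi_i^2)p_T'=(1-\phi\xi_i)(T+\omega_i)p.$$

Therefore $(1-\xi_i^2)F'=q_i(T+\omega_i)p\ne0$. Substituting into (A.2) gives the result. □

The next lemma differentiates a rotational symmetry, a device familiar from random matrix theory.

**Lemma 2.** *A product of entries of $H$ and $N$ has mean zero unless each index appears an even number of times. In particular, $m=\sum_iv_i^2\omega_ih_i$. For $i\ne j$, let $h[i,j]=(h_i-h_j)/(\omega_i-\omega_j)$. Then*

$$\mathbb E[N_{ii}H_{jj}-H_{ij}^2]=\omega_j\,h[i,j]\qquad\text{and}\qquad h[i,j]\ge0. \tag{A.3}$$

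*Proof.* In the eigenbasis, the rows of $Z$ are independent $\mathrm N(0,\omega_iI)$ vectors. Changing the sign of a row preserves their law, which proves the first claim.

Let $X$ have entries $X_{ij}=\omega_i$ and $X_{ji}=-\omega_j$ in the eigenbasis, and zeros elsewhere. Since $X\Gamma+\Gamma X'=0$, the matrix $e^{\epsilon X}Z$ has the same law as $Z$. Along this path, the derivative of $H$ is $N(XG+GX')N=NXH+HX'N$. It is bounded, so its mean is zero. Its $(i,j)$ entry yields

$$\omega_iV_j=\omega_jV_i,\qquad V_j=\mathbb E[N_{ii}H_{jj}-H_{ij}^2],\quad V_i=\mathbb E[N_{jj}H_{ii}-H_{ij}^2].$$

Also $V_i-V_j=h_i-h_j$. Solving gives $V_j=\omega_jh[i,j]$ and $V_i=\omega_ih[i,j]$. Finally, $H$ and $N$ are positive semidefinite, so

$$2H_{ij}^2=2|H_{ij}||N_{ij}|\le2\sqrt{H_{ii}H_{jj}N_{ii}N_{jj}}\le N_{ii}H_{jj}+N_{jj}H_{ii}.$$

Thus $V_i+V_j\ge0$. □

**Lemma 3.** $\mathrm{df}\le(T+4)\,m$.

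*Proof.* In the eigenbasis, write the rows of $Z\Sigma^{1/2}$ as $\sqrt{\omega_i}\,\eta_i'$, with $\eta_i$ IID $\mathrm N(0,\Sigma)$. Then $H_{ii}=\omega_i\eta_i'M^{-1}\eta_i$, where $M=I+\sum_k\omega_k\eta_k\eta_k'$. Add one more row $\sqrt\omega\,\eta_0'$, with $\eta_0$ an independent copy. Its expected leverage is

$$\psi(\omega)=\mathbb E\left[\frac{\omega\ell}{1+\omega\ell}\right],\qquad \ell=\eta_0'M^{-1}\eta_0.$$

The function $\psi$ is increasing and concave, with $\psi(0)=0$.

Let $h_i(\omega)$ be the expected leverage of row $i$ after this addition. It is nonincreasing in $\omega$, and $h_i(0)=h_i$. By exchangeability of $\eta_0$ and $\eta_i$, we have $h_i(\omega_i)=\psi(\omega_i)$. With $\bar\omega=\max_i\omega_i$, it follows that $h_i\ge\psi(\omega_i)\ge h_i(\bar\omega)$. Total leverage, $P-\operatorname{tr}M^{-1}$, does not fall when a row is added. Hence

$$\mathrm{df}\le\sum_i\psi(\omega_i)+\psi(\bar\omega),\qquad m\ge m_\psi:=\sum_iv_i^2\omega_i\psi(\omega_i). \tag{A.4}$$

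I first show that $\psi(\bar\omega)\le4m_\psi$. Concavity gives $\psi(\omega_i)\ge\omega_i\psi(\bar\omega)/\bar\omega$, so $m_\psi\ge\|a\|^2\psi(\bar\omega)/\bar\omega$. Bounding $\bar\omega$ by the largest row sum of $\Gamma$,

$$\bar\omega\le2\sum_{k=0}^{T-1}\phi^k\le4\sum_{k=0}^{T-1}\phi^{2k}=4\|a\|^2.$$

It remains to show that $\sum_i\psi(\omega_i)\le Tm_\psi$. Chebyshev's sum inequality with weights $v_i^2$ gives $m_\psi\ge\sum_iv_i^2\psi(\omega_i)=\iota_1'\psi(\Gamma)\iota_1$. Since $\psi(\Gamma)=\mathbb E[\ell(\Gamma^{-1}+\ell I)^{-1}]$, it suffices to show that $\iota_k'(\Gamma^{-1}+\ell I)^{-1}\iota_k$ is largest at $k=1$ for each $\ell\ge0$.

This quantity is the posterior variance at date $k$ of a unit-variance AR(1) process observed at $T$ dates with noise of precision $\ell$. By the Markov property, its reciprocal is $1+\ell+\pi_{k-1}+\pi_{T-k}$. Here $\pi_n$ is the precision contributed by $n$ observations on one side:

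$$\pi_0=0,\qquad \pi_{n+1}=\frac{\phi^2(\pi_n+\ell)}{1+s^2(\pi_n+\ell)}.$$

The map on the right is increasing with slope below one, so the increments of $\pi_n$ are nonnegative and nonincreasing. Hence $\pi_{k-1}+\pi_{T-k}\ge\pi_{T-1}$, as required. □

The last lemma is a version of the known positivity of prediction coefficients for reflection-positive processes; see Inoue (2000). I give a direct proof.

**Lemma 4.** *Let $k_j=\int_0^1v^j\,d\nu(v)$ for a probability measure $\nu$, let $\lambda\ge0$, and suppose that $\Delta=1+\lambda-k_1>0$. For $T\ge2$, let $\bar{\boldsymbol K}=(k_{|i-j|})_{i,j\le T}$ and $\bar{\boldsymbol k}=(k_1,\dots,k_T)'$. Then $\bar{\boldsymbol K}+\lambda I\succeq(\Delta/2)I$, and $\bar w=(\bar{\boldsymbol K}+\lambda I)^{-1}\bar{\boldsymbol k}$ satisfies*

$$\bar w_j\ge0,\qquad\sum_j\bar w_j\le1,\qquad\bar w_1\ge\frac{k_1-k_2}{\Delta}.$$

*Proof.* The matrix $(v^{|i-j|})$ has eigenvalues of at least $(1-v)/(1+v)\ge(1-v)/2$. Integrating gives the first claim.

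For the next two claims, by continuity I may assume that $\lambda>0$ and that $\nu$ consists of $n$ atoms in $(0,1)$. The Fourier transform of the sequence $k_{|j|}+\lambda1_{j=0}$ at frequency $\vartheta$ is then $\Phi(\cos\vartheta)$, where

$$\Phi(x)=\lambda+\sum_{i=1}^n\frac{\alpha_i}{\zeta_i-x},\qquad\alpha_i>0,\quad1<\zeta_1<\dots<\zeta_n.$$

The function $\Phi$ increases from $-\infty$ to $+\infty$ between consecutive poles, and from $-\infty$ to $\lambda$ beyond the last pole. It thus has $n$ simple zeros $\zeta_i^*>1$, and

$$\frac{\lambda}{\Phi(x)}=1-\sum_{i=1}^n\frac{\lambda}{\Phi'(\zeta_i^*)(\zeta_i^*-x)}.$$

For $\zeta>1$, the function $1/(\zeta-\cos\vartheta)$ has positive Fourier coefficients. Hence $\lambda/\Phi(\cos\vartheta)=1-\sum_jp_je^{\mathrm ij\vartheta}$, with $p_j=p_{-j}>0$ and $\sum_jp_j=1-\lambda/\Phi(1)<1$.

Expanding the geometric series shows that $(k_{|j|}+\lambda1_{j=0})/\lambda$ is the expected number of visits to $j$ by a killed random walk that starts at zero and has step probabilities $p_j$. Let $w_i^*$ be the probability that the walk first enters $\{1,\dots,T\}$ at $i$. The strong Markov property gives $\bar{\boldsymbol k}=(\bar{\boldsymbol K}+\lambda I)w^*$. Thus $\bar w=w^*$, which proves both claims.

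Finally, subtracting the second normal equation from the first gives

$$k_1-k_2=\Delta\bar w_1-\Delta\bar w_2-\sum_{j\ge3}(k_{j-2}-k_{j-1})\bar w_j\le\Delta\bar w_1.\qquad\square$$

### A.1. Expected return of ridge regression (Theorem 1)

*Step 1: The decomposition (9).* Let $u=u_t$ and $A=I-\delta S-\delta\phi\,\iota_1\iota_1'$. Then $u$ is independent of $Z$, and

$$z_t=\phi Z'\iota_1+su,\qquad w=\phi H\iota_1+sNZ\Sigma u,\qquad \boldsymbol r=\frac{(AZ-\delta s\,\iota_1u')\,b}{1-\delta\phi}+\boldsymbol e.$$

In particular, $\mathbb E[a'w]=\phi m$, as stated in (9). We have $\mathcal E=\mathbb E[w'\boldsymbol r\,b'z_t]$. The term in $\boldsymbol e$ vanishes, because $b$ has mean zero and is independent of $(z,e)$. Averaging over $b$ and then over $u$,

$$\begin{aligned}P(1-\delta\phi)\,\mathcal E&=\mathbb E\left[w'(AZ-\delta s\,\iota_1u')z_t\right]\\&=\mathbb E\left[\phi^2\iota_1'HAZZ'\iota_1+s^2\operatorname{tr}(HA)-\delta\phi s^2(P+1)\,\iota_1'H\iota_1\right].\end{aligned} \tag{A.5}$$

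Let $o_1,\dots,o_P$ be the unit vectors in $\mathbb R^P$, and write $\iota_1'HAZZ'\iota_1=\sum_j(\iota_1'HAZo_j)(\iota_1'Zo_j)$. Gaussian integration by parts replaces the factor $\iota_1'Zo_j$ by the derivative in the direction $dZ=ao_j'$. In this direction, $dH=N(ao_j'\Sigma Z'+Z\Sigma o_ja')N$. Summing over $j$,

$$\mathbb E[\iota_1'HAZZ'\iota_1]=P\,\mathbb E[\iota_1'HAa]+L,\qquad L=\mathbb E\left[(\iota_1'Na)\operatorname{tr}(HA)+\iota_1'HA'Na\right].$$

Direct calculation gives $\phi^2Aa=-\phi(\delta-\phi)a+\delta\phi s^2\iota_1$. Substituting into (A.5) yields (9), with

$$\Lambda=s^2\sum_ih_iA_{ii}-\delta\phi s^2\sum_iv_i^2h_i+\phi^2L. \tag{A.6}$$

Both $m$ and $\Lambda$ are expectations of polynomials in the bounded matrix $H$. The OLS and ridgeless limits therefore exist, and all weak inequalities below carry over to them.

*Step 2: Evaluating $L$.* I use two identities:

$$A+A'=2(I-\delta J)-\delta\phi(\iota_1\iota_1'-\iota_T\iota_T'),\qquad \tfrac12(A\Gamma+\Gamma A')=\alpha\Gamma+\beta I, \tag{A.7}$$

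where $\alpha=1-\delta(1+\phi^2)/(2\phi)$ and $\beta=\delta s^2/(2\phi)$. The first follows from the definitions. The second follows from $\iota_k'A\Gamma\iota_l=\phi^{|k-l|}-\delta\phi^{|k-1-l|}$. In the eigenbasis, the first identity says that $A_{ii}=1-\delta\xi_i$ and that $A_{ij}+A_{ji}=-\delta\phi(v_iv_j-\tilde v_i\tilde v_j)$ for $i\ne j$.

In the same basis,

$$L=\sum_{i,j,k,l}v_iv_j\omega_jA_{kl}\,\mathbb E[N_{ij}H_{kl}+H_{il}N_{kj}].$$

By Lemma 2, only three index patterns contribute. They are $i=j\ne k=l$, then $i=l\ne j=k$, and finally $(i,j)=(k,l)$. Call their sums $L_1$, $L_2$, and $L_3$. By (A.3),

$$L_1=\sum_{i\ne k}v_i^2(1-\delta\xi_k)\,\omega_i\omega_k\,h[i,k],$$

$$L_2=\sum_{i\ne j}v_iv_jA_{ji}\,\omega_i\omega_j\,h[i,j]=-\frac{\delta\phi}2\sum_{i\ne j}v_iv_j(v_iv_j-\tilde v_i\tilde v_j)\,\omega_i\omega_j\,h[i,j]\le0.$$

The third sum is $2\sum_{i,j}v_iv_j\,A_{ij}\omega_j\,\mathbb E[N_{ij}H_{ij}]$. It depends only on the symmetric part of $A\Gamma$, which is diagonal by (A.7). Hence

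$$L_3=2\sum_iv_i^2(\alpha\omega_i+\beta)\,\mathbb E[H_{ii}(1-H_{ii})].$$

*Step 3: An exact formula for $\Lambda$.* Since $\omega_i\omega_k/(\omega_i-\omega_k)=s^2/(2\phi(\xi_i-\xi_k))$,

$$\begin{aligned}\phi^2L_1&=\frac{\phi s^2}{2}\sum_{i\ne k}v_i^2(1-\delta\xi_k)\frac{h_i-h_k}{\xi_i-\xi_k}\\&=\frac{\phi s^2}2\sum_ih_i\left[(1-\delta\xi_i)\sum_{k\ne i}\frac{v_i^2+v_k^2}{\xi_i-\xi_k}+\delta(T-1)v_i^2\right].\end{aligned}$$

By Lemma 1, the coefficient of $s^2h_i$ in $s^2\sum_ih_iA_{ii}+\phi^2L_1$ is therefore

$$\frac{(1-\delta\xi_i)(1-\phi\xi_i)+\delta\phi(1-\xi_i^2)}{q_i}-\frac{\delta\phi}2(1+\omega_i)v_i^2.$$

The numerator equals $q_i-(\delta-\phi)(\xi_i-\phi)$, and $(\xi_i-\phi)/q_i=(\omega_i-1)/(2\phi)$. Inserting this into (A.6),

$$\Lambda=s^2\sum_ih_i\left[1-\frac{\delta-\phi}{2\phi}(\omega_i-1)-\frac{\delta\phi}2(3+\omega_i)v_i^2\right]+\phi^2(L_2+L_3). \tag{A.8}$$

*Step 4: Conclusion.* Let $\delta>\phi$. By Lemma 2, $h_i$ is nondecreasing in $\omega_i$. Since $\sum_i(\omega_i-1)=0$, this gives $\sum_ih_i(\omega_i-1)\ge0$. Moreover, $\alpha\le s^2/2$ and $0\le\mathbb E[H_{ii}(1-H_{ii})]\le h_i$, so

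$$\phi^2L_3\le\phi^2s^2m+\delta\phi s^2\sum_iv_i^2h_i.$$

The last term is absorbed by the last term in the bracket of (A.8). As $L_2\le0$, I obtain $\Lambda\le s^2(\mathrm{df}+\phi^2m)$. Together with Lemma 3, this proves (10).

It follows that $m\ge\mathrm{df}/(T+4)>0$ and $\Lambda\le s^2(T+4+\phi^2)m<s^2(T+5)m$. Since $s^2/(1-\delta\phi)=\chi\phi c$, equation (9) gives

$$\mathcal E<-\chi\phi\,m\left(1-\frac{c(T+5)}P\right),$$

and part (i) follows.

In the ridgeless limit with $\operatorname{rank}\Sigma\ge T$, we have $H=I$ almost surely. Then $m=h_i=1$ and $L_2=L_3=0$, so (A.8) gives $\Lambda=s^2(T-2\delta\phi)$. This proves (8), and the sign claim follows from $\delta\phi<1$.

If $\delta=0$, the bracket in (A.8) equals $(1+\omega_i)/2$, while $L_2=0$, $L_3\ge0$, and $-\chi=\phi$. Both terms of (9) are positive, which proves part (iii). □

### A.2. Kernel ridge regression (Theorem 2)

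Let $\bar r_{t+1}=g(x_t)-\rho g(x_{t+1})$. This is the conditional mean of $r_{t+1}$ given the path of $x$, so $\|\bar r_t\|_4\le\|r_t\|_4$. Let $w$ be the weight vector, set to zero when the position is zero. Then $\mathcal E=\mathbb E[\mu_t\,w'\bar{\boldsymbol r}]$.

Let $\nu_f$ be the spectral measure of $f$, which has mass $\mathbb E[\mu_t^2]$. By reversibility,

$$\mathbb E[\mu_t\bar r_{t-j+1}]=\langle f,Q^{j-1}(Q-\rho I)g\rangle=-\int_0^\phi v^{j-1}\frac{\rho-v}{1-\rho v}\,d\nu_f(v).$$

This is nonpositive for all $j\ge1$, and it is at most $-\chi\,\mathbb E[\mu_t^2]$ for $j=1$. The spectral theorem, applied to each coordinate of $z(\cdot)$, shows that $k_j$ has the form required in Lemma 4. Therefore

$$\mathbb E[\mu_t\,\bar w'\bar{\boldsymbol r}]\le-\frac{\chi(k_1-k_2)\,\mathbb E[\mu_t^2]}{\Delta}. \tag{A.9}$$

Put $B_4=\|\mu_t\|_4\|r_t\|_4$. On the event that the smallest eigenvalue of $\boldsymbol K+\lambda I$ is at least $\Delta/4$,

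$$w-\bar w=(\boldsymbol K+\lambda I)^{-1}\left[(\boldsymbol k-\bar{\boldsymbol k})-(\boldsymbol K-\bar{\boldsymbol K})\bar w\right].$$

Since $\sum_j|\bar w_j|\le1$, each element of the bracket has $L^2$ norm at most $2/\sqrt{P_{\rm eff}}$. Also $\mathbb E[\mu_t^2\|\bar{\boldsymbol r}\|^2]\le TB_4^2$. By Cauchy–Schwarz, this event contributes at most $8TB_4/(\Delta\sqrt{P_{\rm eff}})$ to $\mathbb E[\mu_t(w-\bar w)'\bar{\boldsymbol r}]$.

On the complementary event, $w=0$, and Lemma 4 implies $\|\boldsymbol K-\bar{\boldsymbol K}\|_F>\Delta/4$. By Markov's inequality, this event has probability at most $16T^2/(\Delta^2P_{\rm eff})$. By Hölder's inequality, it contributes at most $4TB_4/(\Delta\sqrt{P_{\rm eff}})$. Adding both errors to (A.9) gives (12). □

### A.3. Random Fourier Features under heavy shrinkage

For jointly normal, mean-zero scalars $X_1,X_2,W$ and $\tau=1+\gamma^2\operatorname{var}(W)$,

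$$\mathbb E\left[X_1X_2e^{-\gamma^2W^2/2}\right]=\tau^{-1/2}\left[\operatorname{cov}(X_1,X_2)-\frac{\gamma^2}{\tau}\operatorname{cov}(X_1,W)\operatorname{cov}(X_2,W)\right].$$

As in A.1, cash-flow news drops out. After averaging over $b$, all $K$ coordinates contribute equally. For one coordinate and lag $j$, take $X_1=x_t$, $X_2=(x_{t-j}-\delta x_{t-j+1})/(1-\delta\phi)$, and $W=x_t-x_{t-j}$. Then $\tau=\tau_j$, and the three covariances are $-\chi\phi^{j-1}$, $1-\phi^j$, and $-1-\chi\phi^{j-1}$. Each of the other $K-1$ coordinates contributes a factor $\tau_j^{-1/2}$ through the kernel. This gives (13).

At the stated parameter values, the first term of (13), including the factor $1/2$, is below $-0.2$, and all terms with $j\le16$ are negative. Every term is at most $\tau_j^{-7.5}/2$. This bound is below $10^{-4}$ for $17\le j\le200$ and below $4\times10^{-8}$ for $j>200$. For $T\le4\times10^6$, the sum is therefore below $-0.2+0.02+0.16<0$. □

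### A.4. Regression on backward innovations (Theorem 3)

Iterating $z_{t-1}=\phi z_t+sy_{t-1}$ expresses $z_{t-k+1}$ as a linear combination of $z_t$ and $y_{t-1},\dots,y_{t-k+1}$. By (14), the part of $\boldsymbol r$ that involves $b$ is thus

$$(BY+\beta z_t')\,b, \tag{A.10}$$

where $\beta$ now denotes a nonrandom $T$-vector and $B$ is a nonrandom lower triangular matrix with diagonal entries $\kappa$. The matrix $Y$ has IID standard normal entries and is independent of $z_t$.

*Part (i).* The weights are odd in $Y$, so they have mean zero. Let $\tilde H$ be the hat matrix of (15). As in A.1,

$$\mathbb E[\tilde r_tr_{t+1}]=\frac1P\,\mathbb E\left[z_t'\Sigma Y'(I+Y\Sigma Y')^{-1}(BY+\beta z_t')z_t\right]=\frac1P\operatorname{tr}\big(B\,\mathbb E[\tilde H]\big),$$

because the term in $\beta$ is odd in $Y$. The rows of $Y$ are independent and symmetric, so $\mathbb E[\tilde H]$ is diagonal. This gives (16). Monotonicity follows from $\operatorname{tr}\tilde H=T-\operatorname{tr}(I+Y\Sigma Y')^{-1}$.

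*Part (ii).* The same calculation gives $\mathbb E[\tilde r_t\mu_t]=\operatorname{tr}B=\kappa T$. The parts of $\tilde r_t$ that involve $b$, $d$, and $\varepsilon$ are uncorrelated. Dropping a cross term that is odd in $Y$, the part that involves $b$ has second moment

$$\begin{aligned}\frac1P\,\mathbb E\left\|z_t'Y'(BY+\beta z_t')\right\|^2&=\frac1P\,\mathbb E\|Y'BY\|_F^2+(P+2)\|\beta\|^2\\&=(\operatorname{tr}B)^2+\operatorname{tr}(B^2)+P\|B\|_F^2+(P+2)\|\beta\|^2.\end{aligned}$$

The first two terms sum to $\kappa^2T(T+1)$. The quantity $\|B\|_F^2+\|\beta\|^2$ is $T$ times the variance of the part of $r_t$ that involves $b$.

Since $u_{t+1}=sz_{t+1}-\phi y_t$, the part of $\boldsymbol r$ that involves $d$ also has the form (A.10), with diagonal entries $-\phi$. The same formula applies to it, multiplied by $\sigma_d^2$. The part that involves $\varepsilon$ contributes $\sigma^2TP$. Altogether,

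$$\mathbb E[\tilde r_t^2]\le T\left[(T+1)(\kappa^2+\sigma_d^2)+(P+2)\operatorname{var}(r_t)\right]\le T\operatorname{var}(r_t)\left[(D+C)T+P+3\right].$$

Dividing $\kappa^2T^2$ by this bound gives (17).

*Part (iii).* By Cauchy–Schwarz, $\mathcal R$ is maximized by the conditional mean of $\mu_t$. Given the predictors, $\mu_t$ and $\boldsymbol r/\sqrt{\operatorname{var}(r_t)}$ are jointly normal with mean zero. Let $\Omega$ be the conditional covariance matrix of the latter vector, and let $n$ be its conditional covariance with $\mu_t$. Then $\mathcal R^*=\mathbb E[n'\Omega^{-1}n]$, and $n'\Omega^{-1}n\le\|z_t\|^2/P$.

The law of $(Y,z_t)$ does not depend on the parameters, so I hold these variables fixed. In the stated limit, $\operatorname{var}(r_t)=\kappa^2/D\to\infty$, while $\chi$ stays bounded and $u_{t-k+1}\to-y_{t-k}$. With $W=YY'/P$, it follows that

$$n\to\frac{\sqrt D\,Yz_t}{P},\qquad\Omega\to(D+C)W+(1-D-C)I.$$

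When $\phi=\delta=C=0$, these expressions hold exactly. By dominated convergence,

$$\lim\mathcal R^*=\frac DP\,\mathbb E[\operatorname{tr}\varphi(W)],\qquad\varphi(x)=\frac{x}{(D+C)x+1-D-C}.$$

The function $\varphi$ is concave with $\varphi(1)=1$, and $\mathbb E[\operatorname{tr}W]=T$. Jensen's inequality gives $\mathbb E[\operatorname{tr}\varphi(W)]\le T$. In addition, $W$ has at most $P$ nonzero eigenvalues, $\varphi(0)=0$, and $\varphi\le1/(D+C)$. Hence $\operatorname{tr}\varphi(W)\le P/(D+C)$. The two bounds together give (18). □
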